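# Sharp worst-case infidelity exponents for quantum detector tomography with entangled probes, limited adaptivity and limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two adaptive steps estimate any fixed quantum detector to infidelity $O(1/N)$ from $N$ probes. We ask what can be guaranteed for all detectors at once, and whether probes entangled across many uses can take the place of adaptivity. For a fixed dimension $d$ and a fixed number of outcomes, we determine the best worst-case infidelity of the whole detector, up to one factor of $\ln N$. The result covers all protocols with $R$ rounds, arbitrarily entangled probes and $m<N$ qubits of quantum memory. With one round and no memory, the exponent of $1/N$ is $2^{d-1}/(2^d-1)$, which is $2/3$ for a qubit. With two rounds and no memory, it is $5/6$ for a qutrit. Unentangled probes reach $O(1/N)$ in $d$ rounds. No protocol reaches it in fewer rounds unless it stores at least $N/\mathrm{polylog}\,N$ qubits. For the elementwise infidelity of detectors whose elements have traces bounded away from zero, and for $d\ge3$, the same results hold with $d-1$ in place of $d$, using entangled probes.

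## I. Introduction

Every quantum experiment ends at a detector, so its conclusions depend on how well that detector is known. Quantum detector tomography (QDT) reconstructs the detector's positive operator-valued measure (POVM) from its response to known probes [1]. Infidelity is a demanding measure of success, because it is sensitive to small eigenvalues of the POVM elements. A dark-count rate is a typical example.

Adaptivity helps to resolve small eigenvalues, for states [2–4] as well as for detectors [5]. Xiao *et al.* [6] recently gave a common criterion for $O(1/N)$ infidelity in state, detector and process tomography, and a two-step QDT algorithm that meets it. They also noted that collective measurements [7] offer a nonadaptive alternative for states. Three questions remain.

(i) *Uniformity.* The guarantee of Ref. [6] concerns a fixed target, and the constants in its proof depend on the target's spectral gaps. Uniform infidelity guarantees are known for states [3,4,7]. For detectors and channels, recent tight bounds address the dependence on dimension in norm distances [8–10]. They do not say whether two steps give $O(1/N)$ infidelity uniformly.

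(ii) *Entanglement.* When states and POVM elements exchange roles, a collective measurement becomes a probe state entangled across uses of the detector. Such probes can increase the local Fisher information, and Das *et al.* [11] call for a fuller account of their role. Parallel and adaptive strategies have also been compared for discriminating measurements [12,13] and for calibrating a phase [14]. To our knowledge, the worst-case infidelity attainable with entangled probes has not been determined, even for a qubit.

(iii) *Memory.* By storing half of a maximally entangled pair for every use, one turns QDT into state tomography. Memory advantages are known for process tomography [10] and for nonadaptive unitary tomography [15]. It is natural to ask how many stored qubits are needed before the infidelity exponent of QDT improves.

We answer the three questions with one formula. The main part is a lower bound that allows all $N$ probes to be entangled with one another and with the memory. An algorithm that entangles at most $d$ probes at a time matches this bound up to one logarithm.

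## II. Results

### A. Preliminaries and the worst-case infidelity

A detector is a POVM $\{P_i\}_{i=1}^n$ on $\mathbb C^d$, where $d,n\ge2$ are fixed. Each use absorbs one probe and returns an outcome.

An *$(N,R,m)$-protocol* makes at most $N$ uses, divided into $R$ rounds. It has an $m$-qubit memory and an unlimited classical record. In each round it applies an arbitrary quantum instrument, chosen according to the record, to prepare a joint state of the memory and a batch of probes. The detector measures the whole batch, and the outcomes are added to the record. The memory is the only quantum system kept during this measurement, and it may stay coherent between rounds. Finally, the protocol measures the memory and outputs a POVM $\{\hat P_i\}$.

We first use the whole-detector fidelity of Hou *et al.* [16], which is also analyzed in Ref. [6]:
$$
F_H=\Big(\frac1d\sum_{i=1}^n\big\|\sqrt{P_i}\sqrt{\smash[b]{\hat P_i}}\big\|_1\Big)^2 .
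$$
The best worst-case infidelity is
$$
\mathcal R(N,R,m)=\inf_{\text{protocols}}\ \sup_{\text{detectors}}\ \mathbb E(1-F_H).
$$

### B. A characterization in terms of rounds and memory

For $1\le R\le d$ and $0\le m<N$, define
$$
\varepsilon_d(N,R,m)=\frac1N\,\min\Big\{N^{\gamma},\ \frac N{m+1}\Big\}^{2^{1-R}},
\qquad
\gamma=\frac{2^{d-R}-1}{2^{d-R+1}-1}. \tag{1}
$$

**Theorem 1.** *There are positive constants $c,C,N_0$, depending only on $d$ and $n$, such that for all $N\ge N_0$, $1\le R\le d$ and $0\le m<N$,*
$$
\frac{c\,\varepsilon_d(N,R,m)}{\ln N}\ \le\ \mathcal R(N,R,m)\ \le\ C\,\varepsilon_d(N,R,m).
$$
*For $R\ge d$ one has $c/N\le\mathcal R\le C/N$, and the upper bound needs neither entanglement nor memory.*

The proof is in Supplementary Sections II and III. Table I gives the exponents without memory.

| | $R=1$ | $R=2$ | $R=3$ | $R=4$ |
|---|---|---|---|---|
| $d=2$ | $2/3$ | $1$ | $1$ | $1$ |
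| $d=3$ | $4/7$ | $5/6$ | $1$ | $1$ |
| $d=4$ | $8/15$ | $11/14$ | $11/12$ | $1$ |

*Table I. The exponent $\alpha$ in $\mathcal R(N,R,0)=N^{-\alpha+o(1)}$.*

Theorem 1 answers the three questions as follows.

(i) For $d\ge3$, no two-step protocol without memory has uniform $O(1/N)$ infidelity. This limits every modification of the QDT algorithm of Ref. [6] that keeps two steps and stores no qubits, whatever its probes, resource allocation or estimator. It does not conflict with the fixed-target theorem of that paper, because our hard detectors vary with $N$.

(ii) Entanglement helps. One round of separable probes without memory has exponent at most $1/2$ (Supplementary Section II-D), and entanglement raises this to $2^{d-1}/(2^d-1)$. However, entangling more than $d$ probes gives no further gain in the exponent. Without memory, entanglement saves none of the $d$ rounds needed for $O(1/N)$.

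(iii) A memory of at most $N^{1-\gamma}$ qubits leaves the exponent unchanged. Reaching $O(1/N)$ with $R<d$ requires $m=\Omega\big(N/(\ln N)^{2^{R-1}}\big)$.

The principal index of Ref. [6] is defined for each element separately:
$$
1-F(\hat P,P)=\frac{1}{2-1/d}\left[1-\frac{\|\sqrt P\sqrt{\hat P}\|_1^2}{\operatorname{Tr}P\,\operatorname{Tr}\hat P}+\frac{(\operatorname{Tr}P-\operatorname{Tr}\hat P)^2}{d^2}\right].
$$
We read the middle term as zero when $\hat P=0$. This index normalizes each element, so we study it under a lower bound on the traces.

**Theorem 2.** *Let $d\ge3$ and $0<\kappa\le1/n$. Restrict to detectors with $\operatorname{Tr}P_i\ge\kappa$ for all $i$, and use the loss $\sum_i(1-F(\hat P_i,P_i))$. For $1\le R\le d-1$, $0\le m<N$ and all large $N$, the best worst-case expected loss lies between*
$$
c\,\varepsilon_{d-1}(N,R,m)/\ln N\qquad\text{and}\qquad C\,\varepsilon_{d-1}(N,R,m).
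$$
*The constants depend only on $d,n,\kappa$.*

The proof is in Supplementary Section IV.

### C. Origin of the lower bound

Consider an inefficient detector whose click element is a singular operator plus a small dark-count term $bI$. To see $b$, one needs probes close to the unknown kernel. An entangled strategy can try to use the clicks on some probes to steer other probes into that kernel. We limit this strategy in three steps.

First, many inefficient detectors can be simulated by a single measurement, and one measurement cannot steer a probe into all of their kernels. The underlying ideas come from local models for inefficient detectors [17] and from the link between joint measurability and steering [18]. We arrange the candidates in a product grid, so that their number multiplies across scales while the cost of simulating them only adds.

Second, most probes are only weakly correlated with a small memory once earlier outcomes are known. This uses the chain rule for mutual information in the manner of Brandão and Harrow [19].

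These two steps concern one probe at a time, whereas the Fisher information of correlated outcomes is not additive. The third step, Lemma 2, closes this gap. For a lossy detector, it bounds the total information by the sum of the single-probe informations, taken in random order with the parameter frozen on earlier probes. Loss is known to restrict Fisher information to linear growth [20]. Here we need a bound that retains the dependence on the probe state, so that it can be averaged over detectors.

## III. Discussion

For a fixed target, states and detectors obey the same criterion for optimal infidelity [6]. In the worst case they respond differently to entanglement. One collective measurement gives exponent $1$ for states in any fixed dimension [7]. One collective preparation without memory gives an exponent for detectors that decreases to $1/2$ as $d$ grows.

Our results have four limitations. A factor $\ln N$ separates the bounds when the exponent is determined by Eq. (1) with $R<d$. We do not track how the constants depend on $d$ and $n$. The estimator solves a nonconvex problem, and we make no claim about its running time. Finally, every ancilla that must survive the measurement of a batch counts toward $m$, even if it is used only for local feed-forward. It would be interesting to know whether allowing such ancillas for free changes the exponents.

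## IV. Methods

Throughout, we set
$$
k=d-R+1,\qquad \theta_k=\frac{2^{k-1}}{2^k-1},\qquad
\epsilon_1=\min\Big\{N^{-\theta_k},\frac1{m+1}\Big\},\qquad
\epsilon_{s+1}=\sqrt{\epsilon_s/N}. \tag{2}
$$
Then $N^{-1/2}\ge\epsilon_1\ge\dots\ge\epsilon_R\ge1/N$. Since $\gamma=1-\theta_k$, we have $\epsilon_R=\varepsilon_d(N,R,m)$.

### A. Hard detectors

Let $L=\ln N$. A *$(q,a)$-mask* is a random operator
$$
H=\frac1L\sum_{j=1}^{q}a^{2^{j-1}}|v_j\rangle\langle v_j|. \tag{3}
$$
The unit vectors $v_j$ are independent, and each is uniform on a finite list $V_j$ constructed in Lemma 3.

The hard click element is a sum of $R$ independent masks, with or without a dark-count term. The first mask has $k-1$ directions and each later mask has one. In round $s$, the $s$th mask conceals everything weaker than itself. There are $d-1$ directions in total, so the sum of the masks has a kernel.

### B. Antisymmetric probes followed by adaptive refinement

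The *frame* of an orthonormal basis $\{e_l\}$ consists of the vectors $e_l$, $(e_l+e_{l'})/\sqrt2$ and $(e_l+\mathrm ie_{l'})/\sqrt2$ with $l<l'$. Write $\lambda_1(Q)\ge\dots\ge\lambda_d(Q)$ for the eigenvalues of $Q$, and put $\lambda_{d+1}(Q)=0$.

A *test* $\xi\in(\mathbb C^d)^{\otimes j}$ for an element $P$ sends $j$ probes in the state $\xi$. It succeeds if all $j$ outcomes are the one belonging to $P$, which has probability $p_\xi(P)=\langle\xi|P^{\otimes j}|\xi\rangle$.

Antisymmetric probes have been used to compare measurement devices [21]. Here they give access to the minors of $P$. The later rounds follow the established practice of working in an estimated eigenbasis [2–6].

> **Algorithm 1** (no memory)
>
> **Resource allocation.** Divide the uses equally among the $n$ elements, the $R$ rounds and the tests within a round. For each element $P$, perform rounds $s=1,\dots,R$.
>
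> **Round 1.** For each $j\le k$, run the tests in the frame of a fixed basis of the antisymmetric space $\wedge^j\mathbb C^d$.
>
> **Round $s\ge2$.** Run the single-probe tests in the frame of an eigenbasis of $Q_{s-1}$.
>
> **Estimation after round $s$.** From the success frequencies $f_\xi$ of that round, form
> $$\eta_s(Q)=\frac1N+\max_\xi\Big(\sqrt{f_\xi}-\sqrt{p_\xi(Q)}\Big)^2 .$$
> Let $Q_s$ minimize $N\epsilon_s\eta_s(Q)+\lambda_{k+s}(Q)$ over $0\le Q\le I$.
>
> **Normalization.** Output a POVM that minimizes the sum of the squared Bures distances to the $n$ operators $Q_R$.

This algorithm is used when $m+1\le N^{\theta_k}$. For a larger memory, round 1 is replaced by a measurement of stored halves of entangled pairs, as described in Supplementary Section III-C.

## References

1. J. S. Lundeen *et al.*, Nat. Phys. **5**, 27 (2009).
2. D. H. Mahler *et al.*, Phys. Rev. Lett. **111**, 183601 (2013).
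3. S. Chen, B. Huang, J. Li, A. Liu and M. Sellke, *When does adaptivity help for quantum state learning?*, arXiv:2206.05265.
4. S. T. Flammia and R. O'Donnell, Quantum **8**, 1381 (2024).
5. S. Xiao, Y. Wang, D. Dong and J. Zhang, *Optimal and two-step adaptive quantum detector tomography*, arXiv:2106.09255.
6. S. Xiao *et al.*, *Unified formalism and adaptive algorithms for optimal quantum state, detector and process tomography*, arXiv:2509.05988.
7. J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu, IEEE Trans. Inf. Theory **63**, 5628 (2017).
8. L. Zambrano, S. Ramos-Calderer and R. Kueng, *Fast quantum measurement tomography with optimal error bounds*, arXiv:2507.04500.
9. A. A. Mele and L. Bittel, *Optimal learning of quantum channels in diamond distance*, arXiv:2512.10214.
10. C. Bravo-Prieto, W. Gong and A. A. Mele, *Quantum memory advantage for quantum process tomography*, arXiv:2607.13476.
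11. A. Das *et al.*, *Precision bounds for characterising quantum measurements*, arXiv:2512.20091.
12. J. Fiurášek and M. Mičuda, *Optimal two-copy discrimination of quantum measurements*, arXiv:0909.2940.
13. A. Krawiec, Ł. Pawela and Z. Puchała, Quantum Inf. Process. **19**, 428 (2020).
14. *Universal dephasing crossover in qubit detector calibration*, arXiv:2612.42337.
15. *Quantum memory advantage for nonadaptive unitary tomography*, arXiv:2612.11096.
16. Z. Hou *et al.*, Nat. Commun. **9**, 1414 (2018).
17. S. Massar and S. Pironio, Phys. Rev. A **68**, 062109 (2003).
18. M. T. Quintino, T. Vértesi and N. Brunner, Phys. Rev. Lett. **113**, 160402 (2014); R. Uola, T. Moroder and O. Gühne, *ibid.* **113**, 160403 (2014).
19. F. G. S. L. Brandão and A. W. Harrow, *Quantum de Finetti theorems under local measurements with applications*, arXiv:1210.6367.
20. R. Demkowicz-Dobrzański, J. Kołodyński and M. Guţă, Nat. Commun. **3**, 1063 (2012).
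21. M. Ziman, T. Heinosaari and M. Sedlák, Phys. Rev. A **80**, 052102 (2009).
22. J. Watrous, *The Theory of Quantum Information* (Cambridge University Press, 2018).
23. C. A. Fuchs and C. M. Caves, Open Syst. Inf. Dyn. **3**, 345 (1995).
24. S. L. Braunstein and C. M. Caves, Phys. Rev. Lett. **72**, 3439 (1994).

---

# Supplemental Material

**Notation.** The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We write $x\lesssim y$ for $x\le Cy$, where $C$ depends only on $d$ and $n$, and also on $\kappa$ in Section IV. The notation $x\asymp y$ means that both $x\lesssim y$ and $y\lesssim x$. We always take $N$ sufficiently large.

## I. Preliminaries

### A. Bures distance

For $P,Q\ge0$, the squared Bures distance is $D(P,Q)=\operatorname{Tr}P+\operatorname{Tr}Q-2\|\sqrt P\sqrt Q\|_1$. Uhlmann's theorem [22] gives
$$
D(P,Q)=\min\{\|A-A'\|_F^2:\ AA^\dagger=P,\ A'A'^\dagger=Q\},
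$$
where $A$ and $A'$ may have any common number of columns. It follows that $\sqrt D$ is a metric, that $D$ does not increase under compression to a subspace, and that
$$
D(P+P',Q+Q')\le D(P,Q)+D(P',Q').
$$
The Powers–Størmer inequality gives $D(P,Q)\le\|\sqrt P-\sqrt Q\|_F^2\le\|P-Q\|_1$.

There is an orthonormal basis $\{x\}$ with $\|\sqrt P\sqrt Q\|_1=\sum_x\sqrt{\langle x|P|x\rangle\langle x|Q|x\rangle}$ [23]. Together with Uhlmann's formula, this yields
$$
\frac{D(P,Q)}d\le\max_{\|x\|=1}\Big(\sqrt{\langle x|P|x\rangle}-\sqrt{\langle x|Q|x\rangle}\Big)^2\le D(P,Q). \tag{S1}
$$
For two POVMs, $\sum_iD(P_i,\hat P_i)=2d(1-\sqrt{F_H})$. Hence
$$
1-F_H\asymp\sum_iD(P_i,\hat P_i). \tag{S2}
$$

**Lemma 1.** *Let $P,Q\ge0$ act on a space of dimension at most $2^d$.*

*(a) If $|\langle x|Q-P|x\rangle|\lesssim\sqrt{\eta\langle x|P|x\rangle}+u$ for all unit $x$, then $D(P,Q)\lesssim\eta+u$.*

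*(b) If $(\sqrt{\langle\xi|P|\xi\rangle}-\sqrt{\langle\xi|Q|\xi\rangle})^2\le\eta$ on the frame of a basis, then in that basis*
$$
|Q_{ll'}-P_{ll'}|\lesssim\sqrt{\eta(P_{ll}+P_{l'l'})}+\eta .
$$

*Proof.* Let $p$ and $p'$ be the values of the two quadratic forms at a unit vector.

(a) We have $(\sqrt p-\sqrt{p'})^2\le\min\{|p-p'|,\,|p-p'|^2/p\}$. Use the first bound when $\sqrt{\eta p}\le u$ and the second otherwise. Then apply (S1).

(b) A frame vector supported on $\{l,l'\}$ has $p\le P_{ll}+P_{l'l'}$ and $|p-p'|\le2\sqrt{\eta p}+\eta$. Polarization gives the claim. ∎

### B. Quantum Fisher information

The quantum Fisher information of a family $\rho_t$ is
$$
J=\sup_{X=X^\dagger}\frac{(\operatorname{Tr}X\dot\rho_t)^2}{\operatorname{Tr}\rho_tX^2}. \tag{S3}
$$
It does not increase under parameter-independent channels. It equals the classical Fisher information of a measurement in an eigenbasis of the symmetric logarithmic derivative [24]. For a block-diagonal family, that operator and $X$ may be taken block diagonal. Choosing $X=\operatorname{sgn}\dot\rho_t$ gives $\|\dot\rho_t\|_1\le\sqrt J$.

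## II. Lower bound on the infidelity

### A. Fisher information of a random subset of probes

Fix a state of $N$ probes and a memory. Let $T(t)$ be a click element that is affine in $t$, with $0\le T(t)\le I$ on $[0,1]$. Fix $t\in(0,1)$. We compare two quantities.

- For a set $A$ of probes, $J_A$ is the Fisher information about $t$ in the memory and the outcomes on $A$.
- For an ordering $\pi$, $J_i^\pi$ is the Fisher information in the memory and the outcomes on $\pi(1),\dots,\pi(i)$ when only the parameter at $\pi(i)$ varies. The other parameters stay at $t$.

**Lemma 2.** *Let $\nu\le N/6$. For a uniformly random set $A$ of size $\nu$ and a uniformly random ordering $\pi$,*
$$
\mathbb E_AJ_A\le2\,\mathbb E_\pi\sum_{i=1}^NJ_i^\pi .
$$

*Proof.* The case $\nu=0$ is trivial. Give probe $i$ its own parameter $t_i$, and let $\rho$ be the state of all outcomes and the memory at $t_1=\dots=t_N=t$.

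Consider the Hermitian operators that are block diagonal in the outcomes. Give them the inner product $\langle X,X'\rangle=\operatorname{Re}\operatorname{Tr}\rho XX'$, discard null vectors, and write $|\cdot|$ for the norm. Let $\Pi_A$ be the orthogonal projection onto the operators that involve only the memory and the outcomes on $A$.

The state is affine in $t_i$ and positive on $[0,1]$, so $\partial_i\rho$ is supported on the support of $\rho$. There is therefore a vector $S_i$ with $\langle S_i,X\rangle=\operatorname{Tr}X\partial_i\rho$ for all $X$. Put $S_A=\sum_{i\in A}S_i$. By (S3), $|\Pi_{A'}S_A|^2$ is the Fisher information when the outcomes on $A'$ are observed and the parameters on $A$ vary together. No-signalling gives
$$
\Pi_{A'}S_i=0\qquad(i\notin A').
$$

Let $A\subseteq A'$, $i\notin A'$ and $A''=A'\cup\{i\}$. Then
$$
\Pi_{A''}(S_A+S_i)=\Pi_{A'}S_A+(\Pi_{A''}-\Pi_{A'})S_A+\Pi_{A''}S_i .
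$$
The last two terms are orthogonal to the first, so
$$
|\Pi_{A''}(S_A+S_i)|^2\le|\Pi_{A'}S_A|^2+2\big(|\Pi_{A''}S_A|^2-|\Pi_{A'}S_A|^2\big)+2|\Pi_{A''}S_i|^2 .
$$

Let $f(r,j)$ be the mean of $|\Pi_{A'}S_A|^2$ over $A\subseteq A'$ with $|A|=r$ and $|A'\setminus A|=j$. Put $g(j)=f(1,j)=\mathbb E_\pi J^\pi_{j+1}$. Both functions are nondecreasing in $j$, and $f(0,j)=0$. Averaging the last inequality gives
$$
f(r+1,j)\le f(r,j)+2[f(r,j+1)-f(r,j)]+2g(r+j).
$$

Define $\Phi(r,w)=\sum_{j=0}^{w-1}f(r,j)$ and sum over $j<w$. The differences telescope, and $2f(r,w)\le f(r,w)+f(r,w+1)$. Thus
$$
\Phi(r+1,w)\le\Phi(r,w+2)+2w\,g(r+w-1).
$$
Apply this $\nu$ times, starting from $\Phi(\nu,\nu)$ and ending at $\Phi(0,3\nu)=0$. Every set involved has fewer than $3\nu$ probes, and every argument of $g$ is at most $3\nu-3$. The values of $w$ are $\nu,\nu+2,\dots,3\nu-2$. Hence
$$
\nu f(\nu,0)\le\Phi(\nu,\nu)\le4\nu^2g(3\nu-3).
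$$
At least $N/2$ indices $j\le N-1$ satisfy $j\ge3\nu-3$. Therefore $f(\nu,0)\le(8\nu/N)\sum_{j=0}^{N-1}g(j)$, which proves the lemma. ∎

### B. Construction of the masks

Let $1\le q\le d-1$ and $0<a\le1$, with $a^{2^q}\ge N^{-3}$. Put
$$
\mu_j=a^{2^{j-1}},\qquad M_j=\Big\lfloor\frac L{48d\,\mu_j}\Big\rfloor .
$$
For large $N$ and $j\le q$, we have $M_j\ge2$ and $(\ln M_j)/M_j\lesssim\mu_j$.

**Lemma 3.** *There are lists $V_j$ of $M_j$ unit vectors for which the mask (3) has the following property. For every state $\sigma$, every $\delta\ge0$ and every $b\ge a^{2^q}/L$,*
$$
\mathbb E_H\max_{\|\sigma'-\sigma\|\le\delta}\frac1{b+\operatorname{Tr}H\sigma'}\lesssim\frac{L^2}a+\frac{\delta^2}b ,
$$
*where the maximum is over states $\sigma'$.*

*Proof.* We first show that for each $M\ge2$ there is a list $V$ of $M$ unit vectors with
$$
\Pr_{v\in V}\big(|\langle\phi|v\rangle|^2\le s\big)\lesssim s+\frac{\ln M}M
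\quad\text{for all unit }\phi\text{ and all }s\ge0. \tag{S4}
$$
Draw $M$ independent Haar vectors. For fixed $\phi$ and $s$, each satisfies $|\langle\phi|v\rangle|^2\le s$ with probability at most $ds$. By the Chernoff bound, the number that do exceeds $6dMs+C\ln M$ with probability at most $2^{-C\ln M}$.

Take a union bound over $s\in\{1/M,2/M,\dots,1\}$ and over an $M^{-1/2}$-net of the unit sphere with at most $(9M)^d$ points. For large $C$, some list satisfies all these bounds. Replacing a general $\phi$ by a nearest net point changes the threshold $s$ to at most $2s+2/M$. This proves (S4). Choose each $V_j$ in this way.

Let $\phi$ be a top eigenvector of $\sigma$. If $\|\sigma'-\sigma\|\le\delta$, then for every unit $v$,
$$
\sqrt{\langle v|\sigma'|v\rangle}\ge\|\sigma'v\|\ge\|\sigma v\|-\delta\ge\frac{|\langle\phi|v\rangle|}d-\delta .
$$
Let $h$ be the minimum of $\operatorname{Tr}H\sigma'$ over these $\sigma'$. The event $h\le u/L$ forces $|\langle\phi|v_j\rangle|^2\le2d^2(u/\mu_j+\delta^2)$ for every $j$. Independence and (S4) give
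$$
\Pr(h\le u/L)\le\prod_{j=1}^q\min\{1,C(u/\mu_j+\mu_j+\delta^2)\}\le G(u)+qC\delta^2,
$$
where $G(u)$ is the same product with $\delta=0$.

Suppose $\mu_{l+1}\le u\le\mu_l$ with $l\le q$. Since $\mu_{j+1}=\mu_j^2$, each factor of $G(u)$ with $j<l$ is at most $2C\mu_j$. The factor with $j=l$ is at most $2Cu/\mu_l$. Also $\mu_1\cdots\mu_{l-1}=\mu_l/a$. Consequently
$$
G(u)\lesssim\min\{1,u/a\}\qquad(u\ge a^{2^q}).
$$
Finally, $Lb\ge a^{2^q}\ge N^{-3}$, so
$$
\mathbb E\frac1{b+h}\le L\int_{Lb}^\infty\Pr(h\le u/L)\,\frac{\mathrm du}{u^2}\lesssim\frac{L(1+3L)}a+\frac{\delta^2}b .\qquad∎
$$

### C. One round cannot see beneath a mask

Fix a state of at most $N$ probes and $m$ memory qubits. Let $\Omega(P)$ be the state of the outcomes and the memory after every probe is measured with $\{P,I-P\}$.

**Proposition 1.** *Let $H$ be a $(q,a)$-mask as in Lemma 3, and let $a^{2^q}\le\beta\le1$. Let $K,B\ge0$ satisfy $\|K+B\|\le1/48$ and $\|B\|\le\beta/L$. If $K$, $B$ and the input state do not depend on $H$, then*
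$$
\mathbb E_H\|\Omega(K+H+B)-\Omega(K+H)\|_1\lesssim\sqrt{\frac{N\beta^2}a+\beta(m+1)}+\frac1N .
$$

*Proof.* By adding dummy probes we may assume that there are exactly $N$. Put $b=\beta/L$ and
$$
T_H(t)=12(K+H+tB).
$$
We first bound $\sum_iJ_i^\pi$ for this brighter detector. Fix $t\in(0,1)$ and $\pi$, and number the probes in the order $\pi$.

*Step 1: one measurement simulates every mask.* Fix an informationally complete POVM $\{E_y\}$ on $\mathbb C^d$. Consider the operators
$$
12(K+tB),\qquad\frac{12\mu_j}L|v\rangle\langle v|\quad(j\le q,\ v\in V_j),\qquad\tfrac12E_y .
$$
By the choice of $M_j$, the operators of the first two kinds sum to at most $I/2$. Adding the remainder gives a POVM $\mathcal G$ that does not depend on the draw of $H$.

To simulate $T_H(t)$, declare a click on the first outcome and on the $q$ outcomes $(j,v_j)$ that occur in $H$. This also shows that $T_H(t)\le I/2$.

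By monotonicity, $J_i^\pi$ can only increase if we replace the outcomes of the first $i-1$ probes by their $\mathcal G$-outcomes $\omega$. The law of $\omega$ depends neither on $H$ nor on the parameter at probe $i$. Thus $J_i^\pi\le\mathbb E_\omega J_{i,\omega}$, where $J_{i,\omega}$ is the information in outcome $i$ and the memory, conditional on $\omega$.

*Step 2: reduction to steered states.* Fix $\omega$, and let $\sigma$ be the conditional state of probe $i$. Measuring the memory in a basis $\{z\}$ gives $z$ with some probability $p_z$ and leaves that probe in a state $\sigma_z$.

The information $J_{i,\omega}$ is a sum of a click term and a no-click term, each attained by some such basis. The no-click term is at most $2(12b)^2$, because $T_H(t)\le I/2$. The click term is
$$
\sum_zp_z\frac{(12\operatorname{Tr}B\sigma_z)^2}{\operatorname{Tr}T_H(t)\sigma_z}\le\frac{12b^2}t\sum_z\frac{p_z}{b+\operatorname{Tr}H\sigma_z}. \tag{S5}
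$$
Here we used $x^2/(h+tx)\le b^2/[t(h+b)]$ for $0<x\le b$ and $h\ge0$. The basis may depend on $H$, so we need a bound valid for all bases.

*Step 3: the memory.* Let $\iota_{i,\omega}$ be the mutual information between the memory and the $\mathcal G$-outcome of probe $i$, conditional on $\omega$. By data processing and Pinsker's inequality, for every basis $\{z\}$,
$$
\sum_zp_z\|\mathcal G(\sigma_z)-\mathcal G(\sigma)\|_1^2\le2\iota_{i,\omega},
$$
where $\mathcal G(\sigma)$ denotes the outcome distribution. Since $\mathcal G$ contains $\{E_y/2\}$, it follows that
$$
\sum_zp_z\|\sigma_z-\sigma\|^2\le u,\qquad u:=C\iota_{i,\omega}+1/N .
$$
The outcomes with $\|\sigma_z-\sigma\|^2>2^{l-1}u$ have total probability at most $2^{1-l}$. Grouping outcomes by this distance, which never exceeds $1$, gives
$$
\sum_z\frac{p_z}{b+\operatorname{Tr}H\sigma_z}\le\sum_{l=0}^{\lceil\log_2N\rceil}2^{1-l}\max_{\|\sigma'-\sigma\|^2\le2^lu}\frac1{b+\operatorname{Tr}H\sigma'} .
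$$
The right side no longer involves the basis, and neither $\sigma$ nor $u$ depends on $H$. By Lemma 3, its mean over $H$ is $\lesssim L^2/a+Lu/b$. With (S5), we obtain
$$
\mathbb E_HJ_{i,\omega}\lesssim\frac1t\Big(\frac{\beta^2}a+\beta\,\iota_{i,\omega}+\frac\beta N\Big).
$$
By the chain rule, $\sum_i\mathbb E_\omega\iota_{i,\omega}$ is the mutual information between the memory and all $N$ classical $\mathcal G$-outcomes. This is at most $m\ln2$. Therefore
$$
\mathbb E_H\sum_iJ_i^\pi\lesssim\frac1t\Big(\frac{N\beta^2}a+\beta(m+1)\Big). \tag{S6}
$$

*Step 4: thinning.* We can prepare $\Omega(K+H+tB)$ as follows. Put each probe in a set $A$ independently with probability $1/12$. Measure the probes in $A$ with $T_H(t)$, and report no click on the others.

Chebyshev's inequality gives $\Pr(|A|>N/6)\le11/N$. By convexity and $\|\dot\rho_t\|_1\le\sqrt J$,
$$
\|\Omega(K+H+B)-\Omega(K+H)\|_1\le\frac{22}N+\mathbb E_A\Big[\mathbf 1_{|A|\le N/6}\int_0^1\sqrt{J_A(t)}\,\mathrm dt\Big].
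$$
Given its size, $A$ is uniform. Average over $H$ and apply Jensen's inequality, Lemma 2 and (S6). The claim follows because $\int_0^1t^{-1/2}\,\mathrm dt=2$. ∎

### D. Proof of the lower bound in Theorem 1

It suffices to consider two outcomes. For $n>2$, split $I-P$ equally among the other outcomes, which only adds classical randomness.

Let $R\le d-1$, so that $k\ge2$. Let $c_0>0$ be a small constant. Draw independent masks $H_1,\dots,H_R$ with the following parameters:

- $H_1$ has $q=k-1$ and $a^{2^{k-1}}=c_0\epsilon_1$.
- For $s\ge2$, $H_s$ has $q=1$ and $a=c_0\epsilon_{s-1}$.

Each satisfies $a^{2^q}\ge N^{-3}$ for large $N$. For $\zeta\in\{0,1\}$, define
$$
P^{(\zeta)}=H_1+\dots+H_R+\zeta b_*I,\qquad b_*=c_0\epsilon_R/L .
$$
These operators have norm at most $d/L\le1/48$. The rank of $P^{(0)}$ is at most $(k-1)+(R-1)=d-1$. Applying (S1) to a vector in its kernel gives
$$
D(P^{(0)},P^{(1)})\ge b_* . \tag{S7}
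$$

Fix a protocol and $\zeta$. For $0\le s\le R$, define experiment $s$ as follows. Each round $r\le s$ uses the click element $H_1+\dots+H_r$, and all later rounds use $P^{(\zeta)}$. Experiment $0$ is the real one, and experiment $R$ does not depend on $\zeta$.

Experiments $s-1$ and $s$ differ only in round $s$. In both, the record and the state prepared for that round depend on the masks only through $H_1,\dots,H_{s-1}$. Condition on this record and on all masks except $H_s$. We apply Proposition 1 with
$$
K=\sum_{r<s}H_r,\qquad H=H_s,\qquad B=\sum_{r>s}H_r+\zeta b_*I,\qquad\beta=dc_0\epsilon_s .
$$
We have $\|B\|\le c_0(\epsilon_s+\dots+\epsilon_R)/L\le\beta/L$ and $\beta(m+1)\le dc_0\le1$. The remaining quantities are bounded as follows.

- For $s=1$, we have $a^{2^q}=c_0\epsilon_1\le\beta$ and $N\beta^2/a=d^2N(c_0\epsilon_1)^{1/\theta_k}\le d^2c_0$.
- For $s\ge2$, we have $a^2\le c_0^2/N\le\beta$ and $N\beta^2/a=d^2c_0$.

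The operations after round $s$ are the same in both experiments and cannot increase the trace distance. Summing over $s$ and $\zeta$, the final states for $P^{(0)}$ and $P^{(1)}$ differ in mean trace norm by $\lesssim\sqrt{c_0}+1/N$.

Choose $c_0$ small and then $N$ large. For some realization of the masks, the two output distributions then have total variation distance at most $1/2$. By (S7), the events $\{D(\hat P,P^{(\zeta)})<b_*/4\}$ are disjoint. One of them must fail with probability at least $1/4$ under its own hypothesis. By (S2),
$$
\mathcal R(N,R,m)\gtrsim b_*\asymp\varepsilon_d(N,R,m)/\ln N .
$$

For arbitrary $R$, compare $P=0$ with $P=I/(2N)$. The second detector clicks independently of its input, and it never clicks with probability at least $1/2$. The same two-point argument gives $\mathcal R\gtrsim1/N$. ∎

**Remark.** For one round of separable probes without memory, compare $|v\rangle\langle v|/4$ with $|v\rangle\langle v|/4+bI$, where $v$ is Haar random. A pure probe $\phi$ gives a squared Hellinger distance $\lesssim b^2/(b+|\langle v|\phi\rangle|^2)$, whose mean is $\lesssim b^2\ln(1/b)$. This distance is subadditive over products and convex under mixtures. The two-point argument therefore gives a worst-case infidelity $\gtrsim(N\ln N)^{-1/2}$.

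## III. Analysis of the algorithm

In this section $0\le P,Q\le I$. We write $\lambda_i=\lambda_i(P)$ and $\varpi_i=\lambda_1\cdots\lambda_i$, with $\varpi_0=1$. We say that $P$ and $Q$ *agree within $\eta$* on a set of tests if $(\sqrt{p_\xi(P)}-\sqrt{p_\xi(Q)})^2\le\eta$ for each of them.

The restriction $\wedge^jQ$ of $Q^{\otimes j}$ to $\wedge^j\mathbb C^d$ has the $j\times j$ minors of $Q$ as its entries. Its norm is $\lambda_1(Q)\cdots\lambda_j(Q)$. Suppose the leading $j\times j$ block $A$ of $Q$ is invertible. Each entry of its Schur complement $S$ is a minor of order $j+1$ divided by $\det A$, so
$$
\|S\|\lesssim\lambda_{j+1}(Q)\,\frac{\|\wedge^jQ\|}{\det A}. \tag{S8}
$$

### A. The antisymmetric round

**Lemma 4.** *Let $1\le k\le d$ and $\eta>0$. If $P$ and $Q$ agree within $\eta$ on the tests of round 1, then*
$$
D(P,Q)\lesssim\eta^{\theta_k}+\lambda_{k+1}(P)+\lambda_{k+1}(Q).
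$$

*Proof.* Lemma 1(b) gives
$$
\|\wedge^iQ-\wedge^iP\|\lesssim\sqrt{\eta\varpi_i}+\eta\qquad(i\le k). \tag{S9}
$$
This bound is independent of the basis, so we may take $P=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

Let $\Gamma$ be a large constant. Define $a$ by $a^{2^k-1}=\Gamma\eta$, and put $e=a^{2^{k-1}}=(\Gamma\eta)^{\theta_k}$. If $a\ge1$, the claim follows from $D\le2d$, so assume $a<1$.

Let $j\in\{0,\dots,k\}$ be the largest index such that $\lambda_i\ge a^{2^{i-1}}$ for all $i\le j$. Then $\varpi_i\ge a^{2^i-1}$ for $i\le j$. It follows that
$$
\frac\eta{\varpi_i}\le\frac1\Gamma\ \ (i\le j),\qquad
\frac\eta{\varpi_i}\le e\ \ (i\le\min\{j,k-1\}),\qquad
\frac{\eta\lambda_{j+1}}{\varpi_j}\le e^2\ \ (\text{if }j<k). \tag{S10}
$$

Let $\Delta_i$ be the $i$th leading principal minor of $Q$, with $\Delta_0=1$. For $i\le j$, (S9) gives $|\Delta_i/\varpi_i-1|\lesssim\sqrt{\eta/\varpi_i}$. We choose $\Gamma$ so large that $\varpi_i/2\le\Delta_i\le\|\wedge^iQ\|\le2\varpi_i$ for these $i$.

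Performing $j$ steps of Cholesky elimination gives
$$
Q=\sum_{i\le j}|\ell_i\rangle\langle\ell_i|+(0\oplus S).
$$
The entries of $\ell_i$ before position $i$ vanish, and its $i$th entry is $\sqrt{\Delta_i/\Delta_{i-1}}$. For $l>i$, its $l$th entry is the minor of $Q$ with rows $\{1,\dots,i-1,l\}$ and columns $\{1,\dots,i\}$, divided by $\sqrt{\Delta_{i-1}\Delta_i}$. The corresponding minor of $P$ is zero. Using (S9) and $\varpi_{i-1}\ge\varpi_i$, we find
$$
\big\||\ell_i\rangle-\sqrt{\lambda_i}\,|i\rangle\big\|^2\lesssim\frac{\lambda_i\eta}{\varpi_i}+\frac{\eta\varpi_i}{\varpi_{i-1}\varpi_i}=\frac{2\eta}{\varpi_{i-1}}\lesssim e .
$$
Put $\Lambda'=\operatorname{diag}(\lambda_{j+1},\dots,\lambda_d)$. Subadditivity gives $D(P,Q)\lesssim e+D(\Lambda',S)$.

If $j=k$, then (S8) gives
$$
D(\Lambda',S)\le\operatorname{Tr}\Lambda'+\operatorname{Tr}S\lesssim\lambda_{k+1}(P)+\lambda_{k+1}(Q).
$$

If $j<k$, the entries of $S$ and $\Lambda'$ are corresponding minors of order $j+1$ of $Q$ and $P$, divided by $\Delta_j$ and $\varpi_j$ respectively. By (S9), (S10) and $\lambda_{j+1}\le1$,
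$$
D(\Lambda',S)\le\|S-\Lambda'\|_1\lesssim\frac{\sqrt{\eta\varpi_{j+1}}+\eta}{\varpi_j}+\lambda_{j+1}\sqrt{\frac\eta{\varpi_j}}\lesssim e .\qquad∎
$$

### B. The adaptive rounds

**Lemma 5.** *Let $1\le j\le d$, $t\ge0$, $\eta>0$ and $Q_0\ge0$, with $D(P,Q_0)\lesssim\lambda_j+t$. If $P$ and $Q$ agree within $\eta$ on the frame of an eigenbasis of $Q_0$, then*
$$
D(P,Q)\lesssim\sqrt{\eta t}+\eta+\lambda_{j+1}(P)+\lambda_{j+1}(Q).
$$

*Proof.* Put $Y=Q-P$ and $\tau=\lambda_j+t+\eta$. By (S1),
$$
\langle x|P|x\rangle+\tau\asymp\langle x|Q_0|x\rangle+\tau
$$
for every unit $x$. In the eigenbasis of $Q_0$, with eigenvalues $q_l$, Lemma 1(b) therefore gives $|Y_{ll'}|\lesssim\sqrt{\eta(q_l+q_{l'}+\tau)}$. Summing over entries yields
$$
|\langle x|Y|x\rangle|\lesssim\sqrt{\eta(\langle x|Q_0|x\rangle+\tau)}\lesssim\sqrt{\eta(\langle x|P|x\rangle+\tau)} . \tag{S11}
$$

Let $\Gamma$ be a large constant. If $\lambda_j\le t+\Gamma\eta$, Lemma 1(a) gives $D(P,Q)\lesssim\eta+\sqrt{\eta t}$, as required.

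Otherwise $\tau\le2\lambda_j$ and $\eta\le\lambda_j/\Gamma$. In the eigenbasis of $P$, polarization of (S11) gives
$$
|Y_{ll'}|\lesssim\sqrt{\eta\lambda_l}\qquad(l\le j,\ l\le l'), \tag{S12}
$$
with a constant independent of $\Gamma$. Write
$$
Q=\begin{pmatrix}A&W^\dagger\\W&Z\end{pmatrix},\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_j),
$$
where $A$ is $j\times j$. By (S12),
$$
\|\Lambda^{-1/2}(A-\Lambda)\Lambda^{-1/2}\|\lesssim\Gamma^{-1/2},\qquad\|W\Lambda^{-1/2}\|^2\lesssim\eta .
$$
For large $\Gamma$ we thus have $A\ge\Lambda/2$ and $\|WA^{-1}W^\dagger\|\lesssim\eta$.

Equation (S11) also gives $Q\le C(P+\lambda_jI)$, so $\|\wedge^jQ\|\lesssim\varpi_j\lesssim\det A$. Applying (S8) to $Z-WA^{-1}W^\dagger$ gives $\|Z\|\lesssim\eta+\lambda_{j+1}(Q)$. Combining this with (S12), we obtain
$$
|\langle x|Y|x\rangle|\lesssim\sqrt{\eta\langle x|P|x\rangle}+\eta+\lambda_{j+1}(P)+\lambda_{j+1}(Q).
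$$
Lemma 1(a) completes the proof. ∎

### C. Proof of the upper bound in Theorem 1

*Small memory.* Suppose $m+1\le N^{\theta_k}$, so that $\epsilon_1=N^{-\theta_k}$. Fix an element $P$ and put $X_s=N\eta_s(P)$.

A binomial frequency $f$ from $r$ trials with success probability $p$ satisfies $\mathbb E(\sqrt f-\sqrt p)^2\le1/r$. Indeed, $(\sqrt f-\sqrt p)^2\le(f-p)^2/p$ when $p>0$, and $f=0$ when $p=0$. Each round has boundedly many tests, each repeated $\gtrsim N$ times. Hence $\mathbb EX_s\lesssim1$.

On the tests of round $s$, the operators $P$ and $Q_s$ agree within $\eta=2\eta_s(P)+2\eta_s(Q_s)\ge1/N$. Since $P$ is a candidate in the minimization that defines $Q_s$,
$$
N\epsilon_s\eta+\lambda_{k+s}(Q_s)\le4\epsilon_sX_s+2\lambda_{k+s}(P). \tag{S13}
$$
We claim that, for every outcome record,
$$
D(P,Q_s)\lesssim\epsilon_s(X_1+\dots+X_s)+\lambda_{k+s}(P). \tag{S14}
$$

For $s=1$, combine Lemma 4 and (S13) with $\eta^{\theta_k}=\epsilon_1(N\eta)^{\theta_k}\le N\epsilon_1\eta$.

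For $s\ge2$, apply Lemma 5 with $Q_0=Q_{s-1}$, $j=k+s-1$ and $t=\epsilon_{s-1}(X_1+\dots+X_{s-1})$. Since $\epsilon_{s-1}=N\epsilon_s^2$ and $N\epsilon_s\ge1$,
$$
\sqrt{\eta t}+\eta\le\epsilon_s(X_1+\dots+X_{s-1})+2N\epsilon_s\eta .
$$
Together with (S13), this proves (S14). The induction has at most $d$ steps, so its constants remain bounded.

Because $k+R=d+1$, we conclude that $\mathbb ED(P,Q_R)\lesssim\epsilon_R$. The true POVM is a candidate in the normalization step. By the triangle inequality, that step increases the sum of the squared Bures errors by at most a factor of $4$. Equation (S2) then gives $\mathcal R\lesssim\epsilon_R$.

When $R=d$, we have $k=1$ and $\epsilon_s=1/N$ for all $s$. This case uses only single probes and no memory.

*Large memory.* Suppose $m+1>N^{\theta_k}$, so that $\epsilon_1=1/(m+1)$. In round 1, send halves of
$$
N'=\min\big\{\lfloor m/\lceil\log_2d\rceil\rfloor,\ \lfloor N/R\rfloor\big\}\gtrsim m+1
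$$
maximally entangled pairs and store the other halves.

A single-probe test $\xi$ can now be performed afterwards on an unexamined pair. Measure its stored half with the projector onto the complex conjugate of $\xi$. Declare success if this projector fires and the recorded outcome belongs to $P$. The success probability is $p_\xi(P)/d$, so $d$ times the observed frequency obeys the binomial bound above up to a factor of $d$.

Run the $d$-round algorithm on the stored pairs in this way, with $N'$ in place of $N$. It needs no further use of the detector and gives $Q_1$ with $\mathbb ED(P,Q_1)\lesssim1/N'\lesssim\epsilon_1$. Set $X_1=D(P,Q_1)/\epsilon_1$. Then (S14) holds for $s=1$, and the rest of the proof is unchanged. ∎

## IV. The elementwise infidelity

*Proof of Theorem 2.* We first compare the losses. Let $0\le P,\hat P\le I$, with $x=\operatorname{Tr}P\ge\kappa$ and $y=\operatorname{Tr}\hat P$. Put $\varphi=\|\sqrt P\sqrt{\hat P}\|_1/\sqrt{xy}\in[0,1]$, with $\varphi=0$ if $y=0$. Then
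$$
D=(\sqrt x-\sqrt y)^2+2\sqrt{xy}\,(1-\varphi),\qquad
1-F\asymp(\sqrt x-\sqrt y)^2+(1-\varphi).
$$
If $y\ge\kappa/2$, these expressions are comparable term by term. Otherwise both lie between positive constants. Hence $1-F\asymp D$, and we may work with the loss $\sum_iD(P_i,\hat P_i)$.

*Lower bound.* Given a detector $\{P_i'\}$ on $\mathbb C^{d-1}$, put $P_i=\frac1n\oplus P_i'$. This detector satisfies the trace assumption.

Any protocol for $\{P_i\}$ can be simulated with $\{P_i'\}$, using the same $N$, $R$ and $m$. Measure whether each probe lies in the extra dimension. If it does, report a uniformly random outcome, and otherwise send it to $\{P_i'\}$. This reproduces the joint state of the outcomes and the memory, because each $P_i$ is block diagonal. Compressing the final estimate to $\mathbb C^{d-1}$ gives a POVM and does not increase $D$. Theorem 1 in dimension $d-1$ now gives the lower bound.

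*Upper bound.* Here $k=d-R+1\ge2$, and every element has $\lambda_1\ge\kappa/d$. We show that Lemma 4 holds with $\theta_{k-1}$ in place of $\theta_k$.

In its proof, define $a^{2^{k-1}-1}=\Gamma\eta$ and $e=a^{2^{k-2}}=(\Gamma\eta)^{\theta_{k-1}}$. Let $j\in\{1,\dots,k\}$ be the largest index such that $\lambda_i\ge a^{2^{i-2}}$ for all $2\le i\le j$. Then
$$
\varpi_i\ge\frac\kappa d\,a^{2^{i-1}-1}\qquad(1\le i\le j).
$$
The three inequalities in (S10) therefore hold with an extra factor $d/\kappa$. The rest of that proof uses the choice of $j$ only through (S10), so it applies with a larger $\Gamma$.

Finally, run Section III-C with the same $k$ and with $\epsilon_1=\min\{N^{-\theta_{k-1}},1/(m+1)\}$. The resulting expected loss is $\lesssim\epsilon_R=\varepsilon_{d-1}(N,R,m)$. ∎
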